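# Device-Wise Rates and Bit-Level Optimality for Distributed Variational Inequalities with Compressed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

The MASHA1 theorem of Beznosikov, Richtárik, Diskin, Ryabinin and Gasnikov bounds the cost of solving a variational inequality on $M$ devices with compressed messages. We improve it in the strongly monotone, monotone and non-monotone (Minty) cases. Our method gives each device its own momentum rate, compresses in both directions, and never sends a full vector. If device $m$ has Lipschitz constant $L_m$, the total upload is governed by $\frac1M(\sum_mL_m^{2/3})^{3/2}$. In the two monotone cases this gains up to a factor $\sqrt M$ over the best tuning of MASHA1. In the Minty case it gains at least $\sqrt M$.

For the Minty case we also prove a lower bound in bits. It holds for arbitrary randomized encodings, with no span assumption, as long as the number of operator evaluations is at most a small multiple of the dimension $d$. For equal constants and large $d$, the optimal costs are $\Theta(d\sqrt ML^2R^2/\varepsilon^2)$ uploaded bits in total and $\Theta(dL^2R^2/\varepsilon^2)$ bits sent to each device.

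## 1 Introduction

### 1.1 Variational inequalities on many devices

Variational inequalities (VIs) cover minimization, saddle point and equilibrium problems. When the operator is an average of $M$ terms stored on different devices, one exact evaluation moves $M$ vectors across the network. We ask how much of this traffic is necessary.

### 1.2 Compression operators

A random map $Q:\mathbb R^d\to\mathbb R^d$ is an *unbiased compressor* with parameter $q\ge1$ if
$$\mathbb EQ(v)=v,\qquad \mathbb E\|Q(v)\|^2\le q\|v\|^2\quad\text{for all }v. \tag{1}$$
Device $m$ uses $Q_m$ with parameter $q_m$, and the server uses $Q^{\rm serv}$ with parameter $q^{\rm serv}$. Every call uses fresh independent randomness.

### 1.3 Earlier methods

Let $\bar L$ and $\tilde L$ be the arithmetic and quadratic means of the local Lipschitz constants $L_m$. MASHA1 [1] exchanges full vectors with probability $1-\tau$ in each iteration. Its iteration complexities in the three cases are
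$$\Big(\tfrac1{1-\tau}+\tfrac{C_q}{\mu\sqrt{1-\tau}}\Big)\log\tfrac1\varepsilon,\qquad \tfrac{C_qR^2}{\varepsilon\sqrt{1-\tau}},\qquad \tfrac{C_q^2R^2}{\varepsilon^2(1-\tau)},$$
where $R$ is the initial distance to a solution and $C_q^2=q^{\rm serv}\big(M^{-2}\sum_mq_mL_m^2+\tfrac{M-1}M\tilde L^2\big)$.

With random sparsification, an iteration uploads $d(\sum_m1/q_m+M(1-\tau))$ numbers on average. By the AM–GM and Cauchy–Schwarz inequalities, no tuning makes the resulting guarantees smaller than
$$d\sqrt M\bar L/\mu,\qquad d\sqrt M\bar LR^2/\varepsilon,\qquad dM\tilde L^2R^2/\varepsilon^2. \tag{2}$$

The closest related results are these.

- Sampling devices in the method of Alacaoglu and Malitsky [2], with probabilities proportional to $L_m$, attains the first two quantities in (2).
- Sampling devices in the method of Tran-Dinh [7] lowers the third to $dM^{2/3}\tilde L^2R^2/\varepsilon^2$.
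- Optimistic MASHA [4], which builds on [3], and Three Pillars [5] gain from similarity of the local operators. We do not assume similarity. Both methods still send full vectors periodically.
- ADI [6] avoids full uploads for a class of saddle point problems. Its iteration count contains the factor $q+q^{3/2}/\sqrt M$.

### 1.4 Towards lower bounds for arbitrary compression

Lower bounds were left open in [1]. Later bounds for minimization [8, 9] and for strongly monotone VIs [5] restrict the algorithm and fix the compressor, usually to random sparsification. A bound of that kind does not exclude a better encoding.

## 2 Summary of Contributions

> *We improve all three cases of the MASHA1 theorem by letting each device work on its own time scale. In the Minty case with equal constants, we show that no encoding improves the resulting bit count by more than a constant factor in high dimension.*

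### 2.1 One rate per device

Put
$$\Lambda=\frac1M\Big(\sum_mq_m^2L_m^2\Big)^{1/2},\qquad \mathcal L=\frac1M\Big(\sum_mL_m^{2/3}\Big)^{3/2}.$$
Let $L$ be the Lipschitz constant of the average operator. Our method, MR-MASHA (multi-rate MASHA), needs as many iterations as uncompressed Extra Gradient, up to a constant. In each iteration every device sends $O(1+\Lambda/L)$ compressed messages (Theorem 4.1).

### 2.2 Complexity in bits

With suitable compressors, the three quantities in (2) become
$$d\mathcal L/\mu,\qquad d\mathcal LR^2/\varepsilon,\qquad d\mathcal LLR^2/\varepsilon^2$$
(Corollary 4.2). We always have $\mathcal L\le\sqrt M\bar L$. For $L_m=m^{-3/2}$, the two sides differ by a factor of order $\sqrt M/\log^{3/2}M$. For equal constants the first two bounds agree with known ones. Appendix A gives the comparison as a table.

### 2.3 Bidirectional compression

The server sends $O(q^{\rm serv})$ messages per iteration. The costs of compression in the two directions therefore add, whereas in $C_q$ they multiply.

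### 2.4 Optimality among all encodings

Theorem 5.1 bounds from below the number of bits in each direction in the Minty case. Messages may be biased, correlated across devices, and arbitrary functions of everything the sender has seen.

## 3 Problem Formulation and Assumptions

### 3.1 Problem formulation

Device $m$ can evaluate $F_m:\mathbb R^d\to\mathbb R^d$, and $F=\frac1M\sum_mF_m$. We seek $z^*$ with $\langle F(z^*),z-z^*\rangle\ge0$ for all $z\in\mathbb R^d$, that is, with $F(z^*)=0$.

### 3.2 Assumptions

**Assumption 3.1 (Lipschitzness).** Each $F_m$ is $L_m$-Lipschitz with $L_m>0$, and $F$ is $L$-Lipschitz.

Since $F$ is always $\bar L$-Lipschitz and a Lipschitz constant may be enlarged, we take
$$\tfrac1M\big(\textstyle\sum_mL_m^2\big)^{1/2}\le L\le\bar L. \tag{3}$$

**Assumption 3.2 (Monotonicity).** A solution $z^*$ exists, and one of the following holds for all $z,z'$.

- **(SM)** $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$, with $\mu>0$.
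- **(M)** The same inequality with $\mu=0$.
- **(NM)** $\langle F(z),z-z^*\rangle\ge0$.

These are the assumptions of [1]. Each of the first two implies the third. In case (M) we fix a compact set $\mathcal C$ and write
$$\mathrm{Gap}(z)=\max_{u\in\mathcal C}\langle F(u),z-u\rangle,\qquad D_{\mathcal C}=\max_{u\in\mathcal C}\|u-z^*\|.$$

## 4 MR-MASHA

### 4.1 The method

MASHA1 keeps one reference point and pulls the iterate towards it. This is the negative momentum of [2], and it makes all devices refresh their reference values at the same rate. We keep a moving average $w_m$ for each device, with its own rate $p_m$, and pull towards all these averages at once.

The other ingredients are known. They are Popov's optimistic step [11], which is compatible with batching [3]; the DIANA shifts [10]; and repeated compression of a residual [8], which we apply to the iterate in the spirit of [12].

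The routine $\mathrm{Refine}_Q(v,v')$ starts from a vector $v$ known to sender and receiver. It repeats $v\leftarrow v+Q(v'-v)/q$ exactly $\lceil5q\rceil$ times, sending one message each time, and returns $v$.

The parameters are
$$\gamma=\frac1{8L},\quad b=\Big\lceil\frac{130\Lambda}L\Big\rceil,\quad \omega_m=\frac{q_m}b,\quad p_m=\frac1{16+4\omega_m},\quad \pi_m=\frac{\omega_mL_m^2/p_m}{\sum_i\omega_iL_i^2/p_i}.$$

**Algorithm 1 (MR-MASHA).** Take $z^0$ and shifts $h_m^0$. Set $y^{-1}=w_m^0=z^0$ and $g^{-1}=0$. For $k=0,\dots,K-1$:

1. The server and all devices obtain $y^k=\mathrm{Refine}_{Q^{\rm serv}}(y^{k-1},\,z^k-\gamma g^{k-1})$.
2. Device $m$ sends $b$ independent copies of $Q_m(F_m(y^k)-h_m^k)$. Let $\Delta_m^k$ be their mean. Both sides set $h_m^{k+1}=h_m^k+p_m\Delta_m^k$.
3. The server computes
$$g^k=\tfrac1M\sum_m(h_m^k+\Delta_m^k),\qquad w_m^{k+1}=w_m^k+p_m(y^k-w_m^k),$$
$$z^{k+1}=z^k-\gamma g^k-\sum_m\pi_mp_m(y^k-w_m^k).$$

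We require of the initial data that
$$\mathbb E\|z^0-z^*\|^2\le R^2,\qquad \mathbb E\|h_m^0-F_m(z^0)\|^2\le L_m^2R^2. \tag{4}$$
If $\|F_m(z^0)\|\le L_mR$, then $h_m^0=0$ works. Otherwise $O(\log(2+\|F_m(z^0)\|/(L_mR)))$ calls of Refine produce a valid shift, by (7) below.

**Theorem 4.1.** Let Assumptions 3.1 and 3.2 and condition (4) hold, and put $\bar y=\frac1K\sum_{k<K}y^k$. Then:

- in case (SM), $\ \mathbb E\|\bar y-z^*\|^2\le 14LR^2/(\mu K)$;
- in case (M), $\ \mathbb E\,\mathrm{Gap}(\bar y)\le(14LR^2+48LRD_{\mathcal C})/K$;
- in case (NM), $\ \frac1K\sum_{k<K}\mathbb E\|F(y^k)\|^2\le(64LR)^2/K$.

With restarts in case (SM), these three criteria reach $\varepsilon$, $\varepsilon$ and $\varepsilon^2$ after the following numbers of compressed rounds:
$$O\Big(\Big[\max_mq_m+\frac{q^{\rm serv}L+\Lambda}\mu\Big]\log\frac{R^2}\varepsilon\Big),\quad O\Big(\frac{(q^{\rm serv}L+\Lambda)R(R+D_{\mathcal C})}\varepsilon\Big),\quad O\Big(\frac{(q^{\rm serv}L+\Lambda)LR^2}{\varepsilon^2}\Big).$$

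The proof is in Appendix C. To compare with [1], let $L_m=L$ and $q_m=q^{\rm serv}=q$, with compression ratio $q$. The bound for MASHA1 multiplies the uncompressed complexity by $q\sqrt{1+q/M}$ in the first two cases and by the square of this in the third. Our multiplier is $O(q)$ in all three cases. Without server compression it is $O(1+q/\sqrt M)$.

### 4.2 Choosing the compressors

We use a sign quantizer of the type studied in [13]. With $\xi_i\sim N(0,I_d)$ drawn from a shared seed, let
$$Q(v)=\sqrt{\pi/2}\;\frac{\|v\|}k\sum_{i=1}^k\operatorname{sign}\langle\xi_i,v\rangle\,\xi_i .$$
It satisfies (1) with $q=1+2d/k$. A message consists of $k$ bits and the number $\|v\|$. As in [1], we count a number as a float of fixed length.

**Corollary 4.2.** Let $\Sigma=\sum_mL_m^{2/3}$. Give device $m$ the quantizer with $k_m=\lceil dL_m^{2/3}\sqrt\Sigma/(ML)\rceil$, and use $k=d$ on the server and at restarts. Each iteration then broadcasts $O(d)$ bits. Apart from terms independent of $d$, the total number of uploaded bits is:

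- $O\big(d(M+\mathcal L/\mu)\log(R^2/\varepsilon)\big)$ in case (SM);
- $O\big(d\mathcal LR(R+D_{\mathcal C})/\varepsilon\big)$ in case (M);
- $O\big(d\mathcal LLR^2/\varepsilon^2\big)$ in case (NM).

*Proof.* We have $q_mL_m\le L_m+2ML\,L_m^{1/3}/\sqrt\Sigma$. By (3) and the triangle inequality, $\Lambda\le3L$, so $b\le390$. Also $\sum_mk_m\le d\mathcal L/L+M$. Multiply by the number of iterations given by Theorem 4.1. Each restart costs $O(d)$ bits per device. ∎

## 5 Optimality of MR-MASHA in the Non-Monotone Case

A *protocol* is a sequence of steps of three kinds:

- a device evaluates its operator at a point of its choice;
- a device uploads one bit;
- the server makes a *download step*, sending one bit to every device. These bits may differ between devices.

All nodes share a random seed and may compute arbitrary measurable functions of what they have seen. The server chooses the next step. The output $\hat z$ may depend on the joint knowledge of all nodes.

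When we count download steps, we require the order of the steps to be fixed in advance. Otherwise the order itself would carry information to the devices.

**Theorem 5.1.** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $0<\ell\le L\le\bar L$ and $\varepsilon^2\le c\,\ell LR^2$. Suppose that there are $2n$ disjoint groups of devices, each with $\sum_{m\in\text{group}}L_m\ge M\ell/\sqrt n$. Let $d$ be sufficiently large.

Consider a protocol that makes at most $cd$ operator evaluations and achieves $\mathbb E\|F(\hat z)\|^2\le\varepsilon^2$ on every problem satisfying Assumption 3.1 and (NM) with $\|z^*\|\le R$. In the worst case it needs:

- at least $c\,d\,n\,\ell LR^2/\varepsilon^2$ uploaded bits, however much it downloads;
- at least $c\,d\,\ell LR^2/\varepsilon^2$ download steps, however much it uploads.

This remains true for problems with $F_m(z^*)=0$ for all $m$.

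MR-MASHA makes $O(ML^2R^2/\varepsilon^2)$ evaluations, so it meets the restriction for large $d$.

**Corollary 5.2.** In the model of Theorem 5.1, let $M\ge2n_0$, let $\varepsilon$ be sufficiently small, and let $d$ be sufficiently large.

- If all $L_m=L$, the optimal upload is $\Theta(d\sqrt ML^2R^2/\varepsilon^2)$ bits and the optimal download is $\Theta(dL^2R^2/\varepsilon^2)$ steps. MR-MASHA attains both at once.
- For general constants, suppose that the $2n_0$ largest terms make up at most half of $\sum_mL_m^{2/3}$. Then the upload of MR-MASHA is optimal up to a factor $O(\log^{3/2}M)$.

The proofs are in Appendix D. The hard problem contains a chain of hidden directions, as in [16], and each direction is a sum of shares held by different groups. A standard chain does not suffice for counting bits, because a query of large norm passes a link while being only weakly correlated with it. Our chain blocks such queries without violating (NM). A second block of variables keeps $\|F\|$ large until the whole chain has been passed.

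## 6 Conclusion

Device-wise momentum rates improve the MASHA1 theorem in all three cases and remove its uncompressed rounds. In the Minty case the resulting bit count is optimal for equal constants. For the unequal constants covered by Corollary 5.2, it is optimal up to a logarithmic factor.

Several questions are left open. We do not close that logarithmic gap. Our lower bound does not cover the two monotone cases, or protocols with more than $cd$ evaluations. Theorem 4.1 does not treat biased compressors on the devices. We have not optimized any constants.

## References

1. A. Beznosikov, P. Richtárik, M. Diskin, M. Ryabinin, A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. arXiv:2110.03313.
2. A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. arXiv:2102.08352.
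3. D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik, A. Gasnikov. Optimal algorithms for decentralized stochastic variational inequalities. arXiv:2202.02771.
4. A. Beznosikov, A. Gasnikov. Compression and data similarity: combination of two techniques for communication-efficient solving of distributed variational inequalities. arXiv:2206.09446.
5. A. Beznosikov, M. Takáč, A. Gasnikov. Similarity, compression and local steps: three pillars of efficient communications for distributed variational inequalities. arXiv:2302.07615.
6. V. Parfenov, N. Bashirov, D. Medyakov, D. Bylinkin, A. Beznosikov. Unlocking the potential of weighting methods in federated learning through communication compression. arXiv:2612.20567.
7. Q. Tran-Dinh. Variance-reduced forward-reflected-backward splitting methods for nonmonotone generalized equations. arXiv:2406.00937.
8. X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.
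9. Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? arXiv:2305.16297.
10. K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269.
11. L. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes 28, 1980.
12. K. Gruntkowska, A. Tyurin, P. Richtárik. EF21-P and friends. arXiv:2209.15218.
13. S. Vargaftik et al. DRIVE: one-bit distributed mean estimation. NeurIPS, 2021.
14. Y. Benyamini, Y. Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. Proc. AMS 88, 1983.
15. M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5, 1989.
16. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.
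17. M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

# Appendix

## A Table of Results

The entries are total uploads divided by $d$. We omit constants, additive terms of order $M$, and the factor $\log(1/\varepsilon)$ in case (SM). We take $D_{\mathcal C}=O(R)$.

| | (SM) | (M) | (NM) |
|---|---|---|---|
| Extra Gradient | $ML/\mu$ | $MLR^2/\varepsilon$ | $ML^2R^2/\varepsilon^2$ |
| MASHA1 [1], at best | $\sqrt M\bar L/\mu$ | $\sqrt M\bar LR^2/\varepsilon$ | $M\tilde L^2R^2/\varepsilon^2$ |
| Device sampling [2, 7] | $\sqrt M\bar L/\mu$ | $\sqrt M\bar LR^2/\varepsilon$ | $M^{2/3}\tilde L^2R^2/\varepsilon^2$ |
| **MR-MASHA** | $\mathcal L/\mu$ | $\mathcal LR^2/\varepsilon$ | $\mathcal LLR^2/\varepsilon^2$ |
| **Lower bound**, equal $L_m$ | – | – | $\mathcal LLR^2/\varepsilon^2$ |

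## B Basic Facts

For any vectors,
$$\|x'-u\|^2-\|x-u\|^2=2\langle x'-x,y-u\rangle+\|x'-y\|^2-\|x-y\|^2. \tag{5}$$

For independent $\xi,\xi'\sim N(0,I_k)$ and $|t|\le\frac12$,
$$\mathbb Ee^{t\langle\xi,\xi'\rangle}=(1-t^2)^{-k/2}\le e^{t^2k}. \tag{6}$$

By (1), $\mathbb E\|Q(v)/q-v\|^2\le(1-1/q)\|v\|^2$. Since $e^{-5}<1/81$, it follows that
$$\mathbb E\|\mathrm{Refine}_Q(v,v')-v'\|^2\le\tfrac1{81}\|v-v'\|^2. \tag{7}$$

## C Proof of the Convergence of MR-MASHA

For a random sequence write $[x]=(\sum_{k<K}\mathbb E\|x^k\|^2)^{1/2}$. This is a norm, and by induction on $k$ it is finite for every sequence below. Put
$$a_m^k=y^k-w_m^k,\qquad \eta^k=g^k-F(y^k),\qquad W^2=\sum_m\pi_mp_m[a_m]^2 .$$
Given the history up to the choice of $y^k$, the noise $\eta^k$ has mean zero.

### C.1 The compression noise

**Lemma C.1.** $\gamma[\eta]\le(W+R)/8$.

*Proof.* Fix $m$ and drop this index from $p,\omega,a,w,h,\Delta$. Define probability measures by $\nu^0=\delta_{z^0}$ and $\nu^{k+1}=(1-p)\nu^k+p\delta_{y^k}$. The mean of $\nu^k$ is $w^k$. Its variance $V^k$ satisfies $V^0=0$ and
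$$V^{k+1}=(1-p)V^k+p(1-p)\|a^k\|^2 .$$
Summing gives $\sum_{k<K}V^k\le\sum_{k<K}\|a^k\|^2$.

Let $\bar h^k=\int F_m\,d\nu^k$. By Jensen's inequality,
$$\|F_m(y^k)-\bar h^k\|^2\le L_m^2\int\|y^k-v\|^2d\nu^k(v)=L_m^2(\|a^k\|^2+V^k).$$
Hence $[F_m(y)-\bar h]\le\sqrt2L_m[a]$.

Let $u^k=F_m(y^k)-h^k$ and $\xi^k=h^k-\bar h^k$. Then $\xi^{k+1}=(1-p)\xi^k+p(\Delta^k-u^k)$. The term $\Delta^k-u^k$ has conditional mean zero and conditional second moment at most $\omega\|u^k\|^2$. Therefore
$$\mathbb E\|\xi^{k+1}\|^2\le(1-p)\mathbb E\|\xi^k\|^2+p^2\omega\,\mathbb E\|u^k\|^2 .$$
Sum over $k$, and use (4) and $p\omega\le\frac14$. This gives $[\xi]\le L_mR/\sqrt p+[u]/2$. Since $[u]\le\sqrt2L_m[a]+[\xi]$, we obtain
$$[u_m]\le\sqrt8\,L_m\big([a_m]+R/\sqrt{p_m}\big).$$

The devices compress independently, so $[\eta]^2\le M^{-2}\sum_m\omega_m[u_m]^2$. Put $H=\sum_m\omega_mL_m^2/p_m$. The definition of $\pi_m$ and Minkowski's inequality give $[\eta]\le\sqrt{8H}\,(W+R)/M$.

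By Cauchy–Schwarz and (3), $\sum_mq_mL_m^2\le M^2\Lambda L$. Hence
$$H=\sum_mL_m^2(16\omega_m+4\omega_m^2)\le M^2\Big(\frac{16\Lambda L}b+\frac{4\Lambda^2}{b^2}\Big)\le\frac{M^2L^2}8 .$$
Thus $[\eta]\le L(W+R)$, which is the claim. ∎

### C.2 The main estimate

Define
$$\Phi^k=\|z^k-z^*\|^2+\sum_m\pi_m\|w_m^k-z^*\|^2,\qquad P=\sum_{k<K}\mathbb E\langle F(y^k),y^k-z^*\rangle\ge0,$$
$$A=[z^k-y^k],\qquad Z=[z^{k+1}-y^k],\qquad S=[y^k-y^{k-1}].$$

In iteration $k$ the vector $z^k+\sum_m\pi_mw_m^k$ changes by exactly $-\gamma g^k$. Apply (5) with $y=y^k$ and $u=z^*$ to $z^k$ and to each $w_m^k$. This gives
$$\Phi^{k+1}-\Phi^k=-2\gamma\langle g^k,y^k-z^*\rangle+\|z^{k+1}-y^k\|^2-\|z^k-y^k\|^2-\sum_m\pi_mp_m(2-p_m)\|a_m^k\|^2 .$$
Taking expectations and summing,
$$\mathbb E\Phi^K+2\gamma P+A^2+W^2\le2R^2+Z^2. \tag{8}$$

To bound $Z$, let $e^k=y^k-z^k+\gamma g^{k-1}$ be the broadcast error. Then
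$$z^{k+1}-y^k=-e^k-\gamma(g^k-g^{k-1})-\sum_m\pi_mp_ma_m^k .$$
We bound the three terms in turn.

- By (7), $[e]\le\frac19(S+[e])$, so $[e]\le S/8$.
- We have $y^0=z^0$, $g^{-1}=0$ and $\|F(z^0)\|\le L\|z^0-z^*\|$. Hence $\gamma[g^k-g^{k-1}]\le S/8+R/8+2\gamma[\eta]$.
- Since $\sum_m\pi_mp_m\le\frac1{16}$, Cauchy–Schwarz gives $[\sum_m\pi_mp_ma_m]\le W/4$.

Also $S\le A+Z$, because $y^k-y^{k-1}=(y^k-z^k)+(z^k-y^{k-1})$. Together with Lemma C.1, these bounds give $3Z\le A+2W+\frac32R$. By Cauchy–Schwarz, $Z^2\le\frac23(A^2+W^2)+\frac32R^2$. Substituting in (8),
$$\mathbb E\Phi^K+2\gamma P+\tfrac13(A^2+W^2)\le\tfrac72R^2 .$$
In particular,
$$P\le14LR^2,\quad \mathbb E\Phi^K\le\tfrac72R^2,\quad A,W\le3.25R,\quad Z\le3R,\quad \gamma[\eta]\le0.6R. \tag{9}$$

### C.3 Strongly monotone case

By convexity of the squared norm and (SM), $\mu K\,\mathbb E\|\bar y-z^*\|^2\le P\le14LR^2$.

Take $K=\lceil56L/\mu\rceil$, so that $\mathbb E\|\bar y-z^*\|^2\le(R/2)^2$. Restart from $\bar y$, which all nodes know, with the shifts $\mathrm{Refine}_{Q_m}(h_m^0,F_m(\bar y))$. By (7), their root mean square error is at most $\frac19L_m(R+R+R/2)\le L_mR/2$.

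So (4) now holds with $R/2$ in place of $R$, at an extra cost of $\lceil5q_m\rceil$ messages for device $m$. Repeat $O(\log(R^2/\varepsilon))$ times. ∎

### C.4 Monotone case

For $u\in\mathcal C$, monotonicity gives
$$K\langle F(u),\bar y-u\rangle\le\sum_k\langle F(y^k),y^k-z^*\rangle+D_{\mathcal C}\Big\|\sum_kF(y^k)\Big\| .$$
Moreover,
$$\gamma\sum_kF(y^k)=2z^0-z^K-\sum_m\pi_mw_m^K-\gamma\sum_k\eta^k .$$
The $\eta^k$ are martingale differences. By (9), the root mean square of the right side is at most $2R+\sqrt7R+0.6R\le6R$. Hence $K\,\mathbb E\,\mathrm{Gap}(\bar y)\le14LR^2+48LRD_{\mathcal C}$. ∎

### C.5 Non-monotone case

The update of $z^k$ gives
$$\gamma F(y^k)=(z^k-y^k)-(z^{k+1}-y^k)-\sum_m\pi_mp_ma_m^k-\gamma\eta^k .$$
By (9), $\gamma[F(y)]\le A+Z+W/4+\gamma[\eta]\le8R$. Thus $[F(y)]\le64LR$.

In all three cases an iteration takes $b+\lceil5q^{\rm serv}\rceil$ rounds, which gives the stated round counts. ∎

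## D Proof of the Lower Bound

Write $\mathrm{rp}_{a,b}(t)=\min\{1,\max\{0,\frac{t-a}{b-a}\}\}$. Let $\Pi_r$ be the projection onto the ball of radius $r$ about the origin. All constants hidden in $O(\cdot)$ are absolute.

### D.1 A map without approximate fixed points

Such maps exist in infinite dimension [14], and related path constructions underlie [15]. We need an explicit one that reveals coordinates slowly.

**Lemma D.1.** There is an $O(1)$-Lipschitz map $\mathcal K$ on the finitely supported sequences in $\ell_2$ such that, for every $v$:

- $\|\mathcal K(v)\|\le1$;
- $\|v-\mathcal K(v)\|_\infty\ge\frac1{32}$;
- if $v$ is supported on the first $k$ coordinates, then $\mathcal K(v)$ is supported on the first $k+2$.

*Proof.* Define a curve by $\Gamma(t)_i=(1-|t-i|)_+$ for $t\ge1$, and put $\Gamma(t)=\Gamma(1)$ for $t<1$. Let
$$\sigma(v)_i=\Big(v_i-\max_{|j-i|\ge2}(v_j)_+\Big)_+ .$$
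The support of $\sigma(v)$ lies in two adjacent indices. So $\sigma(v)=r\,\Gamma(t)$, where $r=\|\sigma(v)\|_1$, and $t\ge1$ is unique if $r>0$. Also $\sigma(\Gamma(t))=\Gamma(t)$ and
$$\|\sigma(v)-\sigma(v')\|_1\le8\|v-v'\|_\infty. \tag{10}$$
With $\alpha=\mathrm{rp}_{1/4,1/2}(r)$, set
$$\mathcal K(v)=(1-\alpha)\Gamma(1)+\alpha\,\Gamma\big(t-2+4\,\mathrm{rp}_{1/2,3/4}(r)\big).$$
The norm and support claims follow directly.

For $t,t'\ge1$ we have $\|\Gamma(t)-\Gamma(t')\|_1\ge\min\{|t-t'|,2\}$. With (10), this shows that $t$ is a locally $O(1)$-Lipschitz function of $v$ on $\{r>\frac18\}$. On $\{r<\frac14\}$ the map $\mathcal K$ is constant. Hence $\mathcal K$ is $O(1)$-Lipschitz.

Suppose that $\|v-\mathcal K(v)\|_\infty<\frac1{32}$. If $\mathcal K(v)$ lies on the curve, then (10) forces $r>\frac34$. This excludes $r\le\frac14$ and $\frac12\le r\le\frac34$.

In the remaining cases, choose an integer $i$ with $|t-i|\le\frac12$. Then $v_i\ge r/2>\frac18$, so $\mathcal K(v)_i>0$.

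- If $r>\frac34$, then $\mathcal K(v)=\Gamma(t+2)$, which vanishes at $i$.
- If $\frac14<r<\frac12$ and $i\ge2$, then $\Gamma(1)$ and $\Gamma(t-2)$ both vanish at $i$.
- If $\frac14<r<\frac12$ and $i=1$, then $\mathcal K(v)=\Gamma(1)$ lies on the curve.

Each case is a contradiction. ∎

### D.2 A chain that weak correlations cannot pass

Fix $T\ge2$ and $\tau=c_0/T$, where $c_0$ is a small absolute constant. Let $e_{j,i}\sim N(0,I_D/D)$ be independent, for $j\le T$ and $i\le n$. We call $(e_{j,i})_{i\le n}$ *link $j$*. Put
$$E_i=(e_{1,i},\dots,e_{T,i}),\qquad U=(u_1,\dots,u_T)=n^{-1/2}\sum_iE_i .$$
Let $\bar U=(\bar u_j)$ be the Gram–Schmidt orthonormalization of $U$, and let $x^*=\sum_j\bar u_j$. The event
$$\mathcal E=\{\|U-\bar U\|\le\tau\ \text{ and }\ \|E_i\|\le2\text{ for all }i\}$$
has probability tending to one as $D\to\infty$, because the Gram matrices tend to the identity.

For $x\in\mathbb R^D$ put
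$$t_j=\langle u_j,x\rangle,\qquad \rho_j=\mathrm{dist}\big(x,\mathrm{span}(u_1,\dots,u_{j-1})\big),$$
with $t_0=1$ and $\rho_0=\|x\|$. Define
$$G(x)=x-\sum_{j=1}^{T-1}\mathrm{rp}_{0,1/2}(t_{j+1}-\tau)\,u_j,$$
$$a_j(x)=\mathrm{rp}_{1/4,1/2}(t_{j-1})\,\big(1-\mathrm{rp}_{1/2,3/4}(t_j)\big)\big(1-\mathrm{rp}_{11,12}(\rho_{j-1})\big),\qquad 1\le j\le T,$$
$$\zeta(x)=1-\mathrm{rp}_{2\sqrt T,3\sqrt T}(\|x\|),\qquad s=\zeta\cdot\big(1-\mathrm{rp}_{1/8,1/4}(t_T)\big),\qquad \bar s=s+1-\zeta,$$
and
$$B_0=s\,\Pi_3G+(1-\zeta)\Pi_1x,\qquad B_i=-\frac{5s}{\sqrt n}E_ia\quad(1\le i\le n),\qquad B=\sum_{i=0}^nB_i .$$

**Lemma D.2.** On $\mathcal E$, the maps $\bar s$, $B_0$ and $B$ are $O(1)$-Lipschitz, and each $B_i$ with $i\ge1$ is $O(n^{-1/2})$-Lipschitz. All of them vanish at $x^*$. For every $x$,
$$\langle B(x),x-x^*\rangle\ge\bar s(x).$$

*Proof.* *Lipschitz bounds.* The factor $s$ vanishes outside the ball $\|x\|\le3\sqrt T$, so consider $x$ in this ball.

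If $j\ge1$ and $a_{j+1}\ne0$, then $\rho_j<12$ and $\langle\bar u_j,x\rangle>\frac14-3\tau\sqrt T\ge\frac18$. For the smallest such $j$ we have $\rho_j^2\ge\sum_{i\ge j}\langle\bar u_i,x\rangle^2$. So there are at most $96^2$ such indices.

Each $a_j$ is $O(1)$-Lipschitz. Hence the vector $a$ is bounded by $O(1)$ and is $O(1)$-Lipschitz on the ball. The same holds for $\Pi_3G$, $\Pi_1x$, $s$ and $\zeta$, and the Lipschitz claims follow. At $x^*$ we have $\zeta=1$ and $s=0$, so all the maps vanish there.

*Reduction to orthonormal vectors.* If $\zeta<1$, then $\|x\|>2\sqrt T$, so $\langle\Pi_1x,x-x^*\rangle\ge\sqrt T\ge1$. It remains to show that
$$\langle\Pi_3G-5Ua,\;x-x^*\rangle\ge1\qquad\text{whenever }s>0. \tag{11}$$

Replace $U$ by $\bar U$, and replace the shift $\tau$ in $G$ by $0$. The distances $\rho_j$ do not change. The vectors $t$, $G$ and $Ua$ change by $O(\tau\sqrt T)$. Since $\|x-x^*\|\le4\sqrt T$, the left side of (11) changes by $O(\tau T)$, which is at most $1$ for small $c_0$. Also, $s>0$ implies $t_T<\frac12$ after the replacement.

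It therefore suffices to prove the bound $2$ for orthonormal $u_j$, with $\tau=0$ and $t_T<\frac12$.

*The orthonormal case.* Put $f_j=\mathrm{rp}_{0,1/2}(t_{j+1})$ for $0\le j<T$, and $f_T=0$. Then $G_j:=\langle G,u_j\rangle=t_j-f_j$, and
$$2G_j(t_j-1)=G_j^2+(1-t_j)^2-(1-f_j)^2 .$$
For $j<T$ we have $(1-f_j)^2\le(1-t_{j+1})^2$. Sum over $j$ and add the component of $x$ orthogonal to all the $u_j$. This gives
$$\langle G,x-x^*\rangle\ge\tfrac12(\|G\|^2-1). \tag{12}$$
Also $\langle-5Ua,x-x^*\rangle=5\sum_ja_j(1-t_j)$, and every term of this sum is nonnegative.

If $\|G\|\ge3$, then (12) gives $\langle\Pi_3G,x-x^*\rangle\ge4$, and we are done.

Let $\|G\|<3$. Let $k\in\{0,\dots,T-1\}$ be the last index with $t_k\ge\frac12$. For $j>k$ we have $(t_j)_+=f_{j-1}/2$, so $f_j\le f_{j-1}/2+|G_j|$. The number $\varphi=\|(f_j)_{j\ge k}\|$ therefore satisfies $\varphi\le1+\varphi/2+\|G\|$, which gives $\varphi\le8$.

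Hence $\rho_k\le\|G\|+\varphi\le11$, and so $a_{k+1}=1$. Since $t_{k+1}<\frac12$, the left side of (11) is at least $-\frac12+\frac52=2$. ∎

### D.3 Correlating with a distributed Gaussian sum

Bounds in expectation for distributed Gaussian estimation are known [17]. We need an exponential tail, and we must allow some exact linear measurements.

Players $1,\dots,n$ hold independent vectors $g_i\sim N(0,I_D)$. A deterministic process writes a public history. The history determines the next step, which is of one of two kinds:

- a player writes one bit, computed from the history and its own vector;
- the history determines a vector $v$, and all the numbers $\langle v,g_i\rangle$ are written.

**Lemma D.3.** Suppose that there are at most $J$ steps of the first kind and at most $N$ of the second. Let $\hat x$ be a function of the history with $\|\hat x\|\le1$, and let $0<\theta\le1$. Then
$$\mathbb P\Big(\big\langle\hat x,\textstyle\sum_ig_i\big\rangle\ge\theta\sqrt{nD}\Big)\le\exp\big(J/n+N-\theta^4D/96\big).$$

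*Proof.* Let $\mathcal H$ be the final history. Let $g'$ be a copy of $g=(g_i)$ that is conditionally independent of $g$ given $\mathcal H$. Put $w=\sum_ig_i$, $w'=\sum_ig_i'$ and $\lambda=\theta^2/24$. Write
$$\langle w,w'\rangle=X_1+X_2,\qquad X_1=\sum_i\langle g_i,g_i'\rangle,\qquad X_2=\sum_{i\ne j}\langle g_i,g_j'\rangle .$$

*Off-diagonal part.* Each written item depends only on one $g_i$ and on earlier items. So the $g_i$ are independent given $\mathcal H$. Consequently, for every set $I$ of players, $((g_i)_{i\in I},(g_i')_{i\notin I})$ has the same law as $g$.

For a uniformly random $I$ we have $X_2=4\,\mathbb E_I\langle\sum_{i\in I}g_i,\sum_{i\notin I}g_i'\rangle$. Jensen's inequality, (6) and the bound $\sqrt{|I|(n-|I|)}\le n/2$ give
$$\mathbb Ee^{2\lambda X_2/n}\le e^{16\lambda^2D}. \tag{13}$$

*Diagonal part.* Pad the process to exactly $J$ bits, and fix $\alpha\in\{0,1\}^J$. Run the process with its bits replaced by $\alpha$. Let $\mathcal M$ be the measured values in this run, and let $\mathcal V$ be the span of the measured directions.

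Orthonormalize these directions as they appear, and use rotation invariance. Given $\mathcal M$, the components of the $g_i$ orthogonal to $\mathcal V$ are independent standard Gaussians. The sum $\chi$ of the squared norms of the components in $\mathcal V$ is stochastically dominated by $\chi^2_{nN}$.

Let $A$ be the event that the true bits equal $\alpha$. On $A$, the history is $(\alpha,\mathcal M)$. Let $g''$ be a conditionally independent copy of $g$ given $\mathcal M$, and let $A''$ be the same event for $g''$. By conditional Cauchy–Schwarz and (6),
$$\mathbb E\big[1_Ae^{2\lambda X_1}\big]=\mathbb E\,\frac{\mathbb E[1_A1_{A''}e^{2\lambda\langle g,g''\rangle}\mid\mathcal M]}{\mathbb P(A\mid\mathcal M)}\le\mathbb E\sqrt{\mathbb E[e^{4\lambda\langle g,g''\rangle}\mid\mathcal M]}\le e^{8\lambda^2nD}\,\mathbb Ee^{2\lambda\chi},$$
where $0/0=0$. Here $\mathbb Ee^{2\lambda\chi}\le(1-4\lambda)^{-nN/2}\le e^{nN}$. Sum over $\alpha$ and apply Jensen's inequality to get
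$$\mathbb Ee^{2\lambda X_1/n}\le e^{J/n+N+8\lambda^2D}. \tag{14}$$

*Conclusion.* By (13), (14) and Cauchy–Schwarz,
$$\mathbb Ee^{\lambda\langle w,w'\rangle/n}\le e^{(J/n+N)/2+12\lambda^2D}.$$
Let $\Omega$ be the event in the lemma. Whenever $\mathbb P(\Omega\mid\mathcal H)>0$, we have $\|\mathbb E[w\mid\Omega,\mathcal H]\|\ge\theta\sqrt{nD}$. Restrict both copies to $\Omega$ and use Jensen's inequality:
$$\mathbb E\big[e^{\lambda\langle w,w'\rangle/n}\mid\mathcal H\big]\ge\mathbb P(\Omega\mid\mathcal H)^2e^{\lambda\theta^2D}.$$
Hence $\mathbb P(\Omega)^2\le\exp\big((J/n+N)/2-\theta^4D/48\big)$, which implies the claim. ∎

### D.4 Proof of Theorem 5.1

**The problem.** Let $D=\lfloor d/2\rfloor$ and $z=(x,y)\in\mathbb R^D\times\mathbb R^D$. If $d$ is odd, the last coordinate is unused. Let $N=\lfloor cd\rfloor$, and pad the protocol to exactly $N$ evaluations.

Let $V$ be a uniformly random $D\times(2N+2)$ matrix with orthonormal columns, independent of the links. Put
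$$\widetilde{\mathcal K}(Y)=V\mathcal K\big(\mathrm{soft}(V^\top\Pi_2Y)\big).$$
Here $\mathrm{soft}$ is coordinatewise soft thresholding at level $\frac1{64}$, and the output of $\mathcal K$ is truncated to $2N+2$ coordinates.

Call the first $n$ groups $\mathcal G_1,\dots,\mathcal G_n$, and merge the other $n$ into $\mathcal G_0$. Write $L(\mathcal G)=\sum_{m\in\mathcal G}L_m$. For a small absolute constant $c_1$, set
$$r_y=\frac{128\varepsilon}{c_1L},\qquad r_x=r_y\sqrt{L/\ell},\qquad T=\Big\lfloor\frac{R^2}{r_x^2}\Big\rfloor,\qquad X=\frac x{r_x},\qquad Y=\frac y{r_y}.$$
The hypothesis on $\varepsilon$ gives $T\ge2$ and $T=\Theta(\ell LR^2/\varepsilon^2)$. The two blocks of $F_m$ are
$$F_m^x=c_1\ell r_x\frac{ML_m}{L(\mathcal G_i)}B_i(X)\quad(m\in\mathcal G_i),\qquad F_m^y=c_1Lr_y\frac{L_m}{\bar L}\big(Y-\bar s(X)\widetilde{\mathcal K}(Y)\big).$$
For a device outside all groups, $F_m^x=0$. Averaging over the devices gives
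$$F^x=c_1\ell r_xB(X),\qquad F^y=c_1Lr_y\big(Y-\bar s(X)\widetilde{\mathcal K}(Y)\big).$$

We check the assumptions on $\mathcal E$. We have $r_y\le r_x$ and $\ell\le L\le\bar L$. Also $L(\mathcal G_0)\ge M\ell$, and $L(\mathcal G_i)\ge M\ell/\sqrt n$ for $i\ge1$. By Lemmas D.1 and D.2, $F_m$ is $O(c_1L_m)$-Lipschitz and $F$ is $O(c_1L)$-Lipschitz. So Assumption 3.1 holds for small $c_1$.

The point $z^*=(r_xx^*,0)$ satisfies $\|z^*\|\le R$ and $F_m(z^*)=0$. Since $\ell r_x^2=Lr_y^2$ and $0\le\bar s\le1$,
$$\langle F(z),z-z^*\rangle\ge c_1Lr_y^2\big(\bar s+\|Y\|^2-\bar s\|Y\|\big)\ge0 .$$
Thus (NM) holds.

**Phases.** Let $c_2$ be a small absolute constant. For the upload bound, a phase lasts for $J=\lfloor c_2nD\rfloor$ uploaded bits. For the download bound, it lasts for $J=\lfloor c_2D\rfloor$ download steps.

Suppose that the protocol uses fewer than $(T-1)J$ steps of the kind being counted. Then only phases $1,\dots,T-1$ occur. We stop the protocol whenever it would exceed a budget, so this holds for arbitrary replies. We show that such a protocol fails, which proves the theorem.

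Call the $l$-th query $(X,Y)$, made in phase $j$, *regular* if the following hold:

- **(a)** every coordinate of $V^\top\Pi_2Y$ beyond the first $2(l-1)$ has absolute value at most $\frac1{64}$;
- **(b)** if $\|X\|<3\sqrt T$, then $|t_i|\le\tau$ for all $i>j$;
- **(c)** if $\|X\|<3\sqrt T$ and $\rho_j<12$, then $t_j\le\frac14$.

At a regular query we have $s=\zeta$ and $\bar s=1$. The thresholded vector in $\widetilde{\mathcal K}$ vanishes beyond coordinate $2(l-1)$. If $\zeta>0$, then in addition:

- the terms of $G$ with index at least $j$ vanish;
- $a_i=0$ for $i>j$;
- the middle factor of $a_j$ may be replaced by $1$.

The last point holds because $\rho_{j-1}<12$ implies $\rho_j<12$, and hence $t_j\le\frac14$.

Define the *ideal run* by making these simplifications at every query, whether or not it is regular. If all queries of the ideal run are regular, then by induction it coincides with the real run.

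In the ideal run, the $l$-th reply involves only the first $2l$ columns of $V$. In phase $j$, a reply involves no link beyond $j$. It involves link $j$ only as follows:

- through $e_{j,i}$, for a device in $\mathcal G_i$ with $i\ge1$;
- through the single number $t_j$, for a device in $\mathcal G_0$.

**Conditions (a) and (b).** In the ideal run, the $l$-th query is a function of the first $2(l-1)$ columns of $V$, the links and the seed. Given these, each later column is uniform on a unit sphere in a subspace of dimension at least $D/2$. By concentration on the sphere, (a) fails with probability at most $O(N)e^{-\Omega(D)}$.

A query made in phase $j$ is independent of $u_i$ for $i>j$. So (b) fails with probability at most $2Te^{-\tau^2D/(18T)}$.

**Condition (c), upload.** Fix $j$, and condition on the seed, on $V$, and on the links before $j$. This determines all views at the start of phase $j$.

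Make all uploaded bits public. Downloads then add no information. Whenever a device in $\mathcal G_0$ queries a point $X$, publish $\langle e_{j,i},X\rangle$ for all $i$. The views of devices outside $\mathcal G_1,\dots,\mathcal G_n$ are now functions of the public history, and so are their query points. Phase $j$ is therefore a process as in Lemma D.3, with $g_i=\sqrt D\,e_{j,i}$.

Fix $l$ and $i_0\ge1$. Suppose that the $l$-th query is made in phase $j$, by a device in $\mathcal G_{i_0}$ or by a device that holds no share. Let $\hat x$ be the normalized component of $X$ orthogonal to $u_1,\dots,u_{j-1}$. In every other situation, or if this component vanishes, let $\hat x=0$.

Condition also on $g_{i_0}$, and apply Lemma D.3 to the other $n-1$ players with $\theta=\frac1{192}$. For small $c$ and $c_2$, with probability $1-e^{-\Omega(D)}$,
$$\Big\langle\hat x,\;n^{-1/2}\sum_{i\ne i_0}e_{j,i}\Big\rangle\le\tfrac1{192}.$$
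On $\mathcal E$ the omitted share contributes at most $2/\sqrt n$. This is at most $\frac1{192}$ if $n_0=384^2$. Hence $\langle\hat x,u_j\rangle\le\frac1{96}$.

On $\mathcal E$, the projection of $u_j$ onto $\mathrm{span}(u_1,\dots,u_{j-1})$ has norm at most $\tau$. Under the hypotheses of (c) we therefore have
$$t_j\le\tfrac{12}{96}+3\tau\sqrt T\le\tfrac14 .$$

**Condition (c), download.** Condition as before. The device that makes the $l$-th query is fixed in advance. It has received at most $J$ bits in phase $j$. For each fixed value of those bits, its query depends on link $j$ only through its own share or its own measurements.

The preceding argument thus applies with no bit steps in Lemma D.3. A union bound over the $2^J$ possible strings leaves a failure probability of $e^{-\Omega(D)}$ when $c_2$ is small.

**The output.** In the ideal run, the output is independent of link $T$ and involves only the first $2N$ columns of $V$. The arguments for (a) and (b) apply to it as well. They show that, with probability tending to one, $\bar s=1$ at the output and the last two coordinates of $v=\mathrm{soft}(V^\top\Pi_2Y)$ vanish.

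In that case the truncation does not change $\mathcal K(v)$. If $\|Y\|>2$, then $\|Y-\widetilde{\mathcal K}(Y)\|\ge1$. Otherwise, Lemma D.1 gives
$$\|Y-\widetilde{\mathcal K}(Y)\|\ge\|V^\top Y-\mathcal K(v)\|_\infty\ge\tfrac1{32}-\tfrac1{64}=\tfrac1{64}.$$
In both cases $\|F(\hat z)\|\ge c_1Lr_y/64=2\varepsilon$.

The number of events in our union bounds is polynomial in $D$, $n$ and $T$. So for large $D$, with probability at least $\frac12$, the event $\mathcal E$ holds, the two runs coincide, and $\|F(\hat z)\|\ge2\varepsilon$.

By averaging, there is a fixed problem satisfying $\mathcal E$ on which $\mathbb E\|F(\hat z)\|^2\ge2\varepsilon^2$. A successful protocol must therefore use at least $(T-1)J$ steps of the kind being counted. ∎

### D.5 Proof of Corollary 5.2

The upper bounds come from Corollary 4.2, with $z^0=0$. On the hard problems $\|F_m(0)\|\le L_mR$, so zero shifts satisfy (4). For other problems, the start-up cost described after (4) does not depend on $\varepsilon$.

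Suppose first that all $L_m=L$. For the upload, apply Theorem 5.1 with singleton groups, $n=\lfloor M/2\rfloor$ and $\ell=\sqrt nL/M$. For the download, take $n=n_0$, groups of size $\lfloor M/(2n_0)\rfloor$ and $\ell=L/(4\sqrt{n_0})$.

In general, order the constants so that $L_1\ge\dots\ge L_M$. For $n_0\le n\le M/2$, use the first $2n$ devices as singleton groups, with $\ell=\sqrt nL_{2n}/M$. By (3), $\ell\le L$. Theorem 5.1 gives an upload of $\Omega(d\mathcal L_0LR^2/\varepsilon^2)$, where
$$\mathcal L_0=\frac1M\max_{n_0\le n\le M/2}n^{3/2}L_{2n}.$$
For $m>2n_0$ we have $L_m^{2/3}\le(M\mathcal L_0)^{2/3}/\lfloor m/2\rfloor$. By hypothesis, these terms make up at least half of $\sum_mL_m^{2/3}$. Summing them gives $\mathcal L=O(\mathcal L_0\log^{3/2}M)$. ∎
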